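# A Counting Proof of Fast Perceptron Convergence on Data with High Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Siu, Dembo, and Kailath (*J. Comput. System Sci.* **48** (1994), 347–356) showed that, with high probability, the perceptron algorithm can learn each of the $2^n$ classifications of $n$ independent uniform patterns in $\{+1,-1\}^{n\log n}$, using $O(n\log n)$ iterations and $O(n\log^2 n)$ bits of storage. We give a short proof from first principles. It yields fewer than $4n$ iterations, simultaneously for all classifications and all orders of presentation. The proof is a single union bound over the integer combinations of patterns that the algorithm can form, and it needs no margin, determinant, singular value, or approximation argument. An extension handles dimension $\alpha n$, for any $\alpha>1$, under a fourth moment assumption.

## 1. Introduction

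The perceptron algorithm of Rosenblatt [15] terminates on every linearly separable set of patterns, but its running time and its weights can be exponentially large [9]. Siu, Dembo, and Kailath [17] proved that such behavior is exceptional when each pattern carries many bits. Their main result [17, Theorem 2] concerns $n$ independent patterns, uniform on $\{+1,-1\}^N$ with $N=n\log n$. It asserts that, with high probability,

- the algorithm can learn all $2^n$ classifications of the patterns;
- it needs $O(n\log n)$ iterations when the patterns are presented cyclically;
- the resulting parameters fit in $O(n\log^2 n)$ bits.

The proof in [17] constructs a separating hyperplane from the inverse Gram matrix. It estimates the margin of this hyperplane through Dembo's formulas for moments of random determinants [5], and then applies the perceptron convergence theorem. Today one would obtain the margin from a lower bound on the smallest singular value of the pattern matrix (see Remark 1). That bound controls every real linear combination of the patterns.

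Our observation is that the algorithm only forms *integer* combinations, and that it suffices to look at these at one moment. After $4n$ iterations the weight vector is one of fewer than $2^{6n}$ combinations, whatever the classification and the order of presentation. The update rule forces this vector to be short, whereas any one combination is that short with probability at most $2e^{-N/12}$. So with high probability no run lasts $4n$ iterations.

Theorems 1 and 2 below contain the whole proof. We then use the same idea to recover the second convergence result of [17], on patterns of dimension $\alpha n$. Our Theorems 2 and 3 are numbered to match their counterparts in [17].

Throughout, an event holds *with high probability* if its probability tends to $1$ as $n\to\infty$. We write $\|\cdot\|$ for the Euclidean norm and $\|\mathbf k\|_1=\sum_i|k_i|$.

## 2. The Perceptron

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^N$ be the patterns, and let $A$ be the $N\times n$ matrix having them as columns. A *dichotomy* is a choice of labels $\sigma_1,\dots,\sigma_n\in\{+1,-1\}$. Put

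$$\mathbf y_i=\sigma_i\,(\mathbf x_i,-1)\in\mathbb R^{N+1}.$$

A vector $\mathbf w\in\mathbb R^{N+1}$ lists the $N$ weights and the threshold of a perceptron. It realizes the dichotomy if $\mathbf w\cdot\mathbf y_i>0$ for every $i$. (All proofs below remain valid if the threshold coordinate is omitted.)

An *order of presentation* is a sequence of indices in which each of $1,\dots,n$ occurs infinitely often, such as the cyclic order. The algorithm is the following.

1. Start with $\mathbf w=\mathbf 0$.
2. Read the next index $i$.
3. If $\mathbf w\cdot\mathbf y_i>0$, return to step 2.
4. Otherwise replace $\mathbf w$ by $\mathbf w+\mathbf y_i$ and return to step 2.

It stops once $\mathbf w$ realizes the dichotomy. As in [17], an *iteration* is an execution of step 4. The first iteration gives $\mathbf w=\mathbf y_i$ for some $i$, which is the starting vector used in [17].

A run with only finitely many iterations must realize the dichotomy, because every index is tested again after the last iteration. Thus a bound on the number of iterations also proves linear separability.

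## 3. A Counting Approach to the Perceptron

From the classical convergence proof we need only the upper bound on the length of $\mathbf w$. It holds whether or not the patterns are separable.

**Theorem 1** (cf. Novikoff [11]). *Suppose that $\|\mathbf y_i\|^2\le R^2$ for all $i$. After $t$ iterations, let $k_i$ be $\sigma_i$ times the number of iterations that used $\mathbf y_i$. Then*

$$\mathbf k\in\mathbb Z^n,\qquad \|\mathbf k\|_1=t,\qquad \|A\mathbf k\|^2\le tR^2 .$$

*Proof.* Step 4 is executed only when $\mathbf w\cdot\mathbf y_i\le0$, and then $\|\mathbf w+\mathbf y_i\|^2\le\|\mathbf w\|^2+R^2$. Hence $\|\mathbf w\|^2\le tR^2$ after $t$ iterations. The vector $A\mathbf k$ consists of the first $N$ coordinates of $\mathbf w$. ∎

We can now prove the main result.

**Theorem 2.** *Let the $n$ patterns be independent and uniform on $\{+1,-1\}^N$. With probability at least $1-2^{6n}e^{-N/12}$, for every dichotomy and every order of presentation, the algorithm realizes the dichotomy in fewer than $4n$ iterations, and its parameters fit in $(N+1)\lceil\log_2 (8n)\rceil$ bits.*

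*In particular, if $N=n\log n$, then with high probability each of the $2^n$ dichotomies is learned in $O(n)$ iterations with $O(n\log^2n)$ bits of storage.*

*Proof.* Let $K=\{\mathbf k\in\mathbb Z^n:\|\mathbf k\|_1=4n\}$. Choosing first the signs and then the absolute values of the coordinates gives

$$|K|\le 2^n\binom{5n-1}{n-1}\le2^{6n-1}.$$

If some run reaches $4n$ iterations, Theorem 1 provides $\mathbf k\in K$ with $\|A\mathbf k\|^2\le4n(N+1)$. By the Cauchy–Schwarz inequality, $\|\mathbf k\|^2\ge(4n)^2/n=16n$. So the unit vector $\mathbf v=\mathbf k/\|\mathbf k\|$ satisfies

$$\|A\mathbf v\|^2\le\frac{N+1}{4}. \tag{1}$$

Now fix $\mathbf k\in K$. The coordinates of $A\mathbf v$ are $N$ independent copies of $Z=\sum_iv_i\xi_i$, where the $\xi_i$ are independent uniform signs. We have $EZ^2=1$ and $EZ^4=3-2\sum_iv_i^4\le3$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$,

$$Ee^{-Z^2/3}\le1-\frac13+\frac16\le e^{-1/6}.$$

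By Markov's inequality, the probability of (1) is at most

$$e^{(N+1)/12}\,Ee^{-\|A\mathbf v\|^2/3}\le e^{(N+1)/12}e^{-N/6}\le2e^{-N/12}.$$

Summing over $K$, the probability that any run reaches $4n$ iterations is at most $2^{6n}e^{-N/12}$.

Outside this event, every run stops and realizes its dichotomy. An iteration changes each of the $N+1$ parameters by $\pm1$, so they are all integers of absolute value less than $4n$. This gives the storage bound. ∎

*Remark 1.* The order $O(n)$ is not new; our contribution is the proof. The smallest singular value of a tall sign matrix is at least $c\sqrt N$ with high probability [3]. This gives every dichotomy a margin of at least $c\sqrt{N/n}$, and Novikoff's theorem [11] then gives $O(n)$ iterations. This route is already pointed out in [17], by way of the Bai–Yin theorem [2].

The standard short proof of the singular value bound [19, Theorem 5.39] builds a net on the sphere, proves upper and lower tail bounds at each point of the net, and passes from the net to the sphere by approximation. Other proofs avoid the upper tail by using symmetrization and contraction [7], PAC-Bayesian smoothing [13], or barrier potentials [20]. Compared with the net route, the proof above keeps only the lower tail bound and half of Novikoff's argument, and it replaces the construction of the net by a binomial coefficient. The upper tail bound, the approximation step, the separating vector, and the other half of Novikoff's argument are all dropped.

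The ingredients have earlier sources. The perceptron is viewed as a search for a short convex combination of the $\mathbf y_i$ in [10], among other places. The estimate of $Ee^{-Z^2/3}$ from two moments is the lower tail calculation of Achlioptas [1]; see also [13]. Counting combinations of a bounded number of vectors is familiar from Maurey's empirical method [14], and integer points of $\ell_1$ balls are used in [8] to build nets by random rounding. Here nothing has to be sampled or rounded, because the coefficients are integers from the start.

*Remark 2.* Changing the constants gives the exact leading term. For $0<\varepsilon\le1/2$, replace $4n$ by $t=\lceil n/(1-\varepsilon)\rceil\le2n$. Then $|K|\le2^{4n-1}$, and (1) becomes $\|A\mathbf v\|^2\le(1-\varepsilon)(N+1)$. Since $Ee^{-\varepsilon Z^2/3}\le e^{-\varepsilon/3+\varepsilon^2/6}$, the probability that any run reaches $t$ iterations is at most $16^ne^{-\varepsilon^2N/6}$. For $N=n\log n$, the choice $\varepsilon=5\sqrt{n/N}$ shows that with high probability every run has at most $n+O(n/\sqrt{\log n})$ iterations. Conversely, some dichotomy always requires at least $n$ iterations in the cyclic order: during the first pass, choose each label $\sigma_i$ so that $\mathbf w\cdot\mathbf y_i\le0$.

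We turn next to other distributions and to dimension $N\ge\alpha n$, where $\alpha>1$ is arbitrary. When $\alpha$ is close to $1$, there are too many coefficient vectors for the union bound above. We shall count only the coefficients in one small block of patterns, and remove the other patterns by an orthogonal projection.

For $\mu\ge3$, call a random variable *$\mu$-regular* if it has mean $0$, variance $1$, and fourth moment at most $\mu$. If the $\xi_i$ are independent and $\mu$-regular and $\mathbf v$ is a unit vector, then $\sum_i v_i\xi_i$ is also $\mu$-regular, because

$$E\Big(\sum_iv_i\xi_i\Big)^4=3+\sum_iv_i^4\,(E\xi_i^4-3)\le\mu. \tag{2}$$

The next lemma exposes one coordinate at a time, in the spirit of Odlyzko's bound on the number of sign vectors in a subspace [12]. The coordinates are chosen as in the Dvoretzky–Rogers lemma [6].

**Lemma 1.** *Let $\mathbf z\in\mathbb R^N$ have independent $\mu$-regular coordinates, and let $P$ be a fixed orthogonal projection of rank $d$. Then*

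$$Ee^{-\|P\mathbf z\|^2/\mu}\le e^{-d^2/(8\mu N)}.$$

*Proof.* Let $Z$ be $\mu$-regular, let $Z'$ be an independent copy, and put $W=(Z-Z')/\sqrt2$. By (2), $W$ is $\mu$-regular. For $|a|\le1$ and any real $c$, we have $(aZ+c)^2+(aZ'+c)^2\ge a^2W^2$. Therefore

$$\Big(Ee^{-(aZ+c)^2/\mu}\Big)^2\le Ee^{-a^2W^2/\mu}\le1-\frac{a^2}{\mu}+\frac{a^4}{2\mu}\le e^{-a^2/(2\mu)}. \tag{3}$$

We now use induction on $d$, the case $d=0$ being trivial. The standard basis vectors satisfy $\sum_j\|P\mathbf e_j\|^2=d$, so some $j$ has $\|P\mathbf e_j\|^2\ge d/N$. Put $\mathbf u=P\mathbf e_j/\|P\mathbf e_j\|$, and note that $u_j=\|P\mathbf e_j\|$. Then $P'=P-\mathbf u\mathbf u^{\mathrm T}$ is an orthogonal projection of rank $d-1$ with $P'\mathbf e_j=\mathbf 0$, and

$$\|P\mathbf z\|^2=(\mathbf u\cdot\mathbf z)^2+\|P'\mathbf z\|^2 .$$

The last term does not involve $z_j$. Integrating over $z_j$ first, and using (3) with $a=u_j$, we get

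$$Ee^{-\|P\mathbf z\|^2/\mu}\le e^{-d/(4\mu N)}\,Ee^{-\|P'\mathbf z\|^2/\mu}.$$

Since $2d+(d-1)^2\ge d^2$, the induction is complete. ∎

We also need a routine bound on the lengths of the patterns.

**Lemma 2.** *Let $N\ge n$, and let the entries of $A$ be independent with a fixed distribution of mean $0$, variance $1$, and finite fourth moment. Then with high probability $\|\mathbf x_i\|^2\le3N/2$ for all $i$.*

*Proof.* By the central limit theorem, $T_N=(\|\mathbf x_1\|^2-N)/\sqrt N$ converges in distribution to a possibly degenerate normal variable $G$, and $ET_N^2=EG^2<\infty$ for every $N$. A sequence of nonnegative integrable variables is uniformly integrable if it converges in distribution and its means converge to the finite mean of the limit [4, Theorem 3.6]. This applies to $T_N^2$, so

$$n\Pr\{T_N>\sqrt N/2\}\le4\,E\big[T_N^2\,\mathbf 1\{T_N>\sqrt N/2\}\big]\to0.$$

A union bound over the $n$ patterns finishes the proof. ∎

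**Theorem 3.** *Fix $\alpha>1$ and a nondegenerate distribution with mean zero and finite fourth moment. There is a constant $C$ with the following property. If $N\ge\alpha n$ and the entries of $A$ are independent with this distribution, then with high probability, for every dichotomy and every order of presentation, the algorithm realizes the dichotomy in fewer than $Cn$ iterations.*

*Proof.* Multiplying all the $\mathbf y_i$ by one positive constant does not change the decisions of the algorithm. We may therefore assume that the entries are $\mu$-regular for some $\mu\ge3$, with the threshold coordinate replaced by another constant. By Lemma 2, the event $\mathcal E$ that $\|\mathbf y_i\|^2\le2N$ for all $i$ has high probability.

Put $\gamma=(1-1/\alpha)^2/16$ and $L=\lceil4/\gamma\rceil$. Fix an integer $r$ so large that

$$\big(2e(Lr+1)\big)^{2/r}\le e^{\gamma/(2\mu)}. \tag{4}$$

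This is possible because the left side tends to $1$ as $r\to\infty$. For $n\ge r$, divide the indices into $r$ blocks of size at most $b=\lceil n/r\rceil\le2n/r$, and put $s=Ln$.

Suppose that $\mathcal E$ holds and some run reaches $rs$ iterations. Consider the first moment at which some block $B$ has supplied $s$ iterations; at most $rs$ iterations have occurred by then. Let $\mathbf k$ be the vector of Theorem 1 at that moment, and let $\mathbf h$ be its restriction to $B$. Then $\|\mathbf h\|_1=s$, so $\|\mathbf h\|^2\ge s^2/b$. Let $P_B$ be the projection onto the orthogonal complement of the span of $\{\mathbf x_i:i\notin B\}$, and put

$$\mathbf z=\frac1{\|\mathbf h\|}\sum_{i\in B}h_i\mathbf x_i .$$

Since $P_BA\mathbf k=\|\mathbf h\|\,P_B\mathbf z$, Theorem 1 gives

$$\|P_B\mathbf z\|^2\le\frac{2Nrs}{s^2/b}\le\frac{4N}{L}\le\gamma N. \tag{5}$$

Now fix $B$ and $\mathbf h\in\mathbb Z^B$ with $\|\mathbf h\|_1=s$, and do not condition on $\mathcal E$. By (2), $\mathbf z$ has independent $\mu$-regular coordinates. It is independent of $P_B$, whose rank is at least $N-n\ge(1-1/\alpha)N$. Lemma 1, applied conditionally on the patterns outside $B$, and Markov's inequality give

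$$\Pr\{\|P_B\mathbf z\|^2\le\gamma N\}\le e^{\gamma N/\mu}e^{-2\gamma N/\mu}=e^{-\gamma N/\mu}.$$

For each $B$, by (4), the number of choices of $\mathbf h$ is at most

$$2^b\binom{s+b}{b}\le\big(2e(s/b+1)\big)^b\le\big(2e(Lr+1)\big)^{2n/r}\le e^{\gamma N/(2\mu)}.$$

Thus the probability that (5) holds for some $B$ and $\mathbf h$ is at most $re^{-\gamma N/(2\mu)}$, which tends to $0$. The theorem follows with $C=rL$. ∎

*Remark 3.* For $N=\alpha n$, each iteration costs $O(n)$ arithmetic operations, and we recover the total of $O(n^2)$ in [17, Theorem 3]. This accounting, which is the one used there, does not charge for tests in step 3 that lead to no update. The theorem in [17] also assumes a small-ball hypothesis, the MPD condition, which excludes binary patterns. Its authors observe that [2] makes this hypothesis unnecessary. The proof above uses neither the hypothesis nor [2]. The device of projecting away all columns outside a block comes from work on smallest singular values by Rudelson and Vershynin [16] and Tikhomirov [18], where related and more refined estimates for the distance from a random vector to a subspace can be found.

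## 4. Conclusion

The main theorem of [17] follows from three elementary facts. The perceptron's weight vector stays short, it is one of few integer combinations of the patterns, and each such combination is unlikely to be short. Linear separability, the iteration bound, and the storage bound all come from one union bound, and they hold for all dichotomies at once.

The argument relies on independence among the coordinates of a pattern. It therefore does not address the conjecture at the end of [17], in which patterns are lengthened by adjoining products of their coordinates.
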